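# THE THREE CHEAPEST EDGES AT EACH VERTEX CONTAIN A TOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the edges of the complete graph $K_n$ have independent costs with a common continuous distribution. Let $G_d$ be the undirected graph formed by the $d$ cheapest edges at every vertex. We prove that $G_3$ has a Hamilton cycle with probability tending to 1 as $n\to\infty$. For $G_2$ this probability tends to 0, so three is the exact number of choices required. This settles the complete-graph case of Problem 48 in Frieze's bibliography of Hamilton cycles in random graphs. Hamiltonicity was previously known for a sufficiently large constant $d$. The proof shows that a tour exists and does not give an efficient algorithm.

# CHAPTER I. Introduction

A salesman has $n$ cities to visit, and each city tells him only its $d$ cheapest roads. We ask how large $d$ must be for these roads to contain a tour.

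The question comes from the assignment heuristic of Lai [13], which discards all but $d$ cheap edges per vertex, and which he also proposed as the first step of a travelling salesman algorithm. Lai points out that the choices are dependent, since an edge that is cheap at one end tends to be chosen at the other. He removes the dependence by offering each edge to only one of its ends. We study the graph with the dependence left in.

## I.1 Preliminary definitions

Only the order of the costs matters, so we take them to be exponential with mean $n$. A vertex *chooses* its three cheapest edges, and $G=G_3$ consists of all chosen edges. An event holds *whp* if its probability tends to 1.

A *2-matching* is a spanning subgraph with all degrees at most 2. It is a *2-factor* if all degrees equal 2. A *fractional 2-factor* gives the edges weights in $[0,1]$ with sum 2 at each vertex. The *excess* of a graph is its number of edges minus its number of vertices. The ball of radius $\rho$ about $v$ is $B(v,\rho)$.

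## I.2 Previous work

### I.2.1 Independent choices

Walkup [20] proves that two independent choices per vertex give a bipartite perfect matching whp. Bohman and Frieze [5] prove that three give a Hamilton cycle in $K_n$. Their graph has average degree about 6, whereas that of $G_3$ tends to $63/16$.

Anastos and Frieze [3] prove Hamiltonicity of the uniform random graph with minimum degree at least 3 when the average degree is at least 5.32. The obstacle at lower densities is that the rotations of Pósa [17] do not branch at vertices of degree 3; see Thomason [19].

### I.2.2 Dependent choices

Cooper and Frieze [7] determine the connectivity of $G_d$, the *random nearest neighbour graph*. Pittel and Weishaar [16] show that its bipartite version has a perfect matching whp for $d=3$, but not for $d=2$. Frieze, Krivelevich and Michaeli [10] show that $G_d$ is Hamiltonian whp for a large constant $d$. Frieze [9, Problem 48] asks for the least such $d$, and expects 3 or 4.

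## I.3 Summary

We show that the least $d$ is 3 (Theorem 1). The proof obtains in turn:

1. a fractional 2-factor, by an argument on the limiting tree;
2. a 2-factor whose cycles have at least logarithmic length;
3. such a 2-factor with at most $n^{0.95}$ cycles, by permuting costs;
4. a 2-factor with boundedly many cycles;
5. a Hamilton cycle.

Step 1 uses the objective method of Aldous and Steele [1,2]. Its passage to infinite messages follows ideas of Bordenave, Lelarge and Salez [6] and Salez [18]. Step 4 applies the theorem of Frankston, Kahn, Narayanan and Park [8] to a randomized procedure, as Pham, Sah, Sawhney and Simkin [15] do for other problems. The plan of merging the cycles of a factor goes back to Karp [12].

# CHAPTER II. The graph and its hidden edges

## II.1 Sparseness

Given a constant $L$, call a vertex *light* if its third cheapest edge costs less than $L$, and *heavy* otherwise. The following lemma is proved in Appendix A.

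**Lemma 1.** There are absolute constants $C_0,c_0>0$ such that, with $g=\lceil c_0\ln n\rceil$ and any sufficiently large fixed $L$, the following hold in $G$ whp.

- **(P1)** Every subgraph with $u\le n/C_0$ vertices has excess at most $C_0u/\ln(n/u)$.
- **(P2)** Every set of $u$ vertices meets at most $C_0u\ln(en/u)$ edges. Every ball of radius $10g$ has at most $n^{0.02}$ vertices.
- **(P3)** At most $\sqrt n$ cycles have length at most $10g$. No connected subgraph with at most $10g$ vertices contains two cycles.
- **(P4)** In every connected subgraph with at least $g$ vertices, at most a tenth of the vertices are heavy.

A graph with these properties is *tame*. Subgraphs of tame graphs are tame. By (P1) and (P2) there is an absolute constant $\alpha>0$ such that, in a tame graph,

$$(*)\qquad\text{if } U\ne\emptyset \text{ spans at least } 1.1|U| \text{ edges and lies within distance 1 of } D,\text{ then } |D|\ge\alpha n .$$

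Fix $L$ so large that Lemma 1 applies and whp at most $\alpha n/4$ vertices are heavy.

## II.2 The limiting tree

In the Poisson weighted infinite tree, the costs from each vertex to its children form a Poisson process of rate 1 on $(0,\infty)$. An edge is *kept* if it is among the three cheapest at either end. Let $\tau$ be the third point of the process, and put

$$h(x)=P(\tau>x)=e^{-x}\left(1+x+\tfrac{x^2}2\right),\qquad \lambda(x)=\int_x^\infty h=e^{-x}\left(3+2x+\tfrac{x^2}2\right).$$

The mean number of kept edges at the root is $3+\int_0^\infty h(1-h)=3+15/16$.

The weighted complete graph converges locally to this tree, and the neighbourhoods of two fixed vertices are asymptotically independent [1,2]. The mean number of kept root edges costing more than $x$ is at most $2\lambda(x)$, which tends to 0. Hence vertex and edge averages of bounded local functions of $G$ converge in probability to their values on the kept tree.

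## II.3 Portals and gadgets

A *portal* is a heavy vertex of degree at least 4 whose third cheapest edge leads to a light vertex. That edge is its *portal edge*, and the light end is its *head*. Let $G_*$ be $G$ without the portal edges. A head does not choose its portal edge, so $G_*$ has minimum degree at least 3.

*Given $G_*$ and the sets of portals and light vertices, the heads are independent. Each is uniform on the light vertices not adjacent to its portal in $G_*$.*

To see this, reveal all costs below $L$ and all costs between heavy vertices. For each heavy vertex, reveal the sorted list of its remaining costs to light vertices, but not their positions. This determines the portals and leaves the positions independent and uniform. Finally, reveal the positions of all choices other than portal edges.

In a tame graph, therefore, a head has probability at least $\alpha/2$ of falling inside a prescribed set of $\alpha n$ vertices and outside a prescribed ball of radius $10g$.

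A *gadget* is a portal of degree 4, its *hub*, whose three neighbours in $G_*$ are also portals of degree 4, its *leaves*. This arrangement has positive probability in the tree, and each gadget meets boundedly many others. So whp there are $\Omega(n)$ disjoint gadgets.

For a small constant $\varepsilon$, fixed in III.3, select three *batches* of $\lceil\varepsilon n\rceil$ gadgets, all disjoint. Use a fixed rule that looks only at the portals, their degrees and the edges among them. Define:

- $G_0$, the graph $G$ without the portal edges of the three batches;
- $H$, the graph $G$ without the portal edges of the second and third batches.

If there are too few gadgets, put $G_0=H=G$.

# CHAPTER III. Probabilistic analysis

## III.1 Two known theorems

**Fractional factor theorem** (Anstee [4]). A graph $\Gamma$ has a fractional 2-factor if and only if, for all disjoint vertex sets $S,T$,

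$$\Delta_\Gamma(S,T):=2|T|-2|S|+\sum_{v\in S}d_{\Gamma-T}(v)\ge0 .$$

A random subset $R$ of a finite set $\Omega$ is *$q$-spread* if $P(S\subseteq R)\le q^{|S|}$ for every $S\subseteq\Omega$.

**Spread theorem** ([8]; see [15] for this form). There is an absolute constant $C_1$ with the following property. Let $R$ be $q$-spread, and keep each element of $\Omega$ independently with probability $p\ge C_1q\ln|\Omega|$. With probability tending to 1 as $|\Omega|\to\infty$, the kept elements contain a possible value of $R$.

## III.2 An inequality on the tree

Give each edge of the tree an auxiliary standard normal weight $w$, independently. For $0<\theta\le\infty$, consider messages along kept edges that satisfy

$$X(u\to v)=\min\Big(\theta,\ \text{the second smallest of } w_{uy}-X(y\to u)\Big),\tag{1}$$

where $y$ runs over the kept neighbours of $u$ other than $v$. There are always at least two such neighbours.

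The *state* of a vertex is $(\tau,X^2,X^3)$. Here $\tau$ is its third smallest child cost, and $X^j$ is the message to its parent if it chooses its $j$ cheapest child edges. If the parent edge costs $x<\tau$, the vertex chooses that edge and sends $X^2$. Otherwise it sends $X^3$.

Equation (1) computes a state from the independent states of the children. This defines a map on the compact convex set of laws on $[0,\infty]\times[-\infty,\infty]^2$ having the prescribed $\tau$-marginal. The map is weakly continuous, jointly in $\theta$, because the number of kept children is finite and the costs have no atoms.

The Schauder–Tychonoff theorem gives a fixed point for each finite $\theta$, and its messages are finite. Along a sequence $\theta\to\infty$ these laws converge to a fixed point for $\theta=\infty$.

We shall use the following *symmetry*. By the Palm formula for the Poisson process, the expected number of kept root edges with a given property is an integral over the edge cost. The integrand is the probability of that property for two independent states joined by the edge. So this expectation is unchanged when the two ends exchange roles.

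For $\theta=\infty$, say that a message has *label $I$* if it equals $+\infty$, and *label $K$* if it exceeds $-\infty$. Label $I$ implies label $K$. By (1),

$$\begin{aligned}u\to v\text{ has } I&\iff\text{at most one other message into } u \text{ has } K,\\ u\to v\text{ has } K&\iff\text{at most one other message into } u \text{ has } I.\end{aligned}\tag{2}$$

Let $N_I$ and $N_K$ count the messages into the root with each label. The next lemma is proved in Appendix A.

**Lemma 2.** If a fixed point for $\theta=\infty$ satisfies

$$2P(N_I\ge3)\le E(2-N_K)^+,\tag{3}$$

then its messages are almost surely finite.

Our limiting fixed point satisfies (3). For finite $\theta$, let $M$ consist of the kept edges with

$$w_{uv}<X(u\to v)+X(v\to u).\tag{4}$$

By (1), the edges of $M$ at $u$ are those for which $w_{uv}-X(v\to u)$ is below $\theta$ and among the two smallest.

Let $U_a$ count the root edges of $M$ with incoming message above $a$ and outgoing message below $-a$. Define $U'_a$ with the two messages exchanged. Symmetry gives $EU_a=EU'_a$, and both variables are at most 2. Passing to a subsequence, couple the root edges and their messages so that they converge almost surely.

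If $N_I\ge3$ in the limit, then eventually $U_a=2$. On the other hand, once $a$ exceeds the absolute values of all finite limiting messages at the root, $U'_a$ eventually counts only edges whose limits are $-\infty$ inward and $+\infty$ outward. Such edges require $N_K\le1$. When $N_K=1$, the edge with label $K$ eventually occupies one of the two places in $M$. Thus

$$\limsup_{a\to\infty}\ \limsup_{\theta\to\infty} U'_a\le(2-N_K)^+,$$

and Fatou's lemma gives (3).

## III.3 A fractional 2-factor in $G_0$

By Lemma 2, there is a fixed point for $\theta=\infty$ with finite messages. As in [1], Kolmogorov's extension theorem places the upward messages on the whole tree, and (1) defines the downward ones. Now (4) selects exactly two edges at every vertex.

Let $x_e$ be the conditional probability of (4), given the costs. It is a symmetric function of the two subtrees joined by $e$, and these numbers sum to 2 at the root. Moreover $0<x_e<1$, because $w_e$ is independent of the costs and of the two finite messages on $e$.

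Approximate $x$ in mean by a local function and apply II.2. For each $\kappa>0$ we obtain $\xi>0$ such that whp $G$ has edge weights $x_e\in[0,1]$ with

$$\sum_v\Big|\sum_{e\ni v}x_e-2\Big|\le\frac{\xi\kappa n}4,\qquad \#\{e:x_e\notin[\xi,1-\xi]\}\le\frac{\kappa n}2.\tag{5}$$

For disjoint $S,T$, let $\sigma$ be $1$ on $S$, $-1$ on $T$ and $0$ elsewhere. Put $\sigma_{uv}=\sigma(u)+\sigma(v)$, and call $uv$ *unbalanced* if $\sigma_{uv}\ne0$. We claim that for some $\kappa>0$, whp every pair with $|S|,|T|\ge\alpha n$ has at least $\kappa n$ unbalanced edges in $G$.

Condition on a tame $G_*$. By $(*)$ it has boundedly many components. Working along a spanning forest, at most

$$3^{O(1)}\sum_{j\le\kappa n}\binom nj2^j$$

functions $\sigma$ have fewer than $\kappa n$ unbalanced edges in $G_*$. Fix one with $|S|,|T|\ge\alpha n$. The portal edge at $u$ is unbalanced if $\sigma(u)\ge0$ and its head is in $S$, or if $\sigma(u)=-1$ and its head is in $T$. These independent events each have probability at least $\alpha/2$. Chernoff's inequality gives $\Omega(n)$ unbalanced edges except with probability $e^{-\Omega(n)}$, with constants independent of $\kappa$. The claim follows for small $\kappa$.

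For these pairs, (5) gives

$$\Delta_G(S,T)\ge\sum_e\big(\sigma_e^+-x_e\sigma_e\big)-\frac{\xi\kappa n}4\ge\frac{\xi\kappa n}4,$$

since an unbalanced edge contributes at least $\min(x_e,1-x_e)$. Fix $\varepsilon<\xi\kappa/100$, small enough for II.3. Deleting $12\lceil\varepsilon n\rceil$ edges then leaves $\Delta_{G_0}(S,T)>0$ whenever $|S|,|T|\ge\alpha n$.

Suppose that $\Delta_{G_0}(S,T)<0$, with $|S|+|T|$ minimal. By minimality, each vertex of $S$ has at most one neighbour outside $T$, and so has at least two in $T$. Also each vertex of $T$ has at least three neighbours in $S$. Hence $S\cup T$ spans at least

$$\max(2|S|,3|T|)\ge1.2|S\cup T|$$

edges. By $(*)$, both sets have size at least $\alpha n$, a contradiction. So whp $G_0$ has a fractional 2-factor.

Take an extreme one. Its non-integral edges have linearly independent incidence vectors and form a graph of minimum degree at least 2. They therefore form disjoint odd cycles with weight $1/2$. By (P3) there are $O(n/g)$ such cycles. Keeping alternate edges on each gives a 2-matching of $G_0$ with $n-O(n/g)$ edges.

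## III.4 A 2-factor with no cycle shorter than $g$

Delete one edge from each cycle of $G_0$ shorter than $g$, and call the result $G_0^-$. The ends of the deleted edges are *defects*. By (P3), defects from different cycles are more than $g$ apart in any tame supergraph of $G_0$. In $G_0^-$, defects have degree at least 2 and all other vertices have degree at least 3. There is still a 2-matching with $n-O(n/g)$ edges.

**Lemma 3.** Let $\Gamma\supseteq G_0^-$ have girth at least $g$, with $\Gamma\cup G_0$ tame. Suppose that some maximum 2-matching of $\Gamma$ has degree at most 1 at $z$. Let $D_z$ be the set of $v$ such that some maximum 2-matching has degree at most 1 at both $z$ and $v$, or degree 0 there if $v=z$. Then $|D_z|\ge\alpha n$.

*Proof.* The degree sum is even, so $D_z$ is not empty. Take $v\in D_z$, a 2-matching $F$ witnessing this, and any edge $vw\notin F$. By maximality $w$ has two edges in $F$. Exchanging either for $vw$ shows that both $F$-neighbours of $w$ lie in $D_z$.

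Let $T$ be the set of all such $w$. Form a graph from all the triples of edges just considered, and let $U$ be one of its components. Every edge of $U$ meets $T$. Vertices of $T$ have degree at least 3 in $U$. Its other vertices have degree at least 2, except that defects may have degree 1.

Either $U$ has a cycle, or it is a tree with at least three end vertices, all defects. In both cases $|U|\ge g$, so $U$ contains $O(|U|/g)$ defects. If $U$ has $t$ vertices in $T$ and $s$ others, its number of edges is at least

$$\max\big(2s,\tfrac32t+s\big)-o(|U|)\ge(1.2-o(1))|U|.$$

Now apply $(*)$. Q.E.D.

Condition on $G_0$. Fix a set $Y$ of $O(n/g)$ portals of the first batch, and reveal their heads. Let $\Gamma$ be $G_0^-$ with those portal edges. Suppose that $\Gamma\cup G_0$ is tame, and that $\Gamma$ has girth at least $g$ and no 2-factor.

Call a first-batch gadget disjoint from $Y$ *successful* in either of two cases:

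- at most two of its portal edges enlarge the maximum 2-matching while keeping the girth at least $g$;
- its portal edges show that $G$ is not tame.

These gadgets succeed independently, each with probability at least $\alpha^2/4$. Indeed, by Lemma 3, with probability at least $\alpha/2$ the head $v$ of the hub $u$ is at distance at least $g$ from $u$ and has degree at most 1 in some maximum 2-matching. If this is not already a success, add $uv$ to that 2-matching and delete an old edge $uz$. The vertex $z$ is a leaf of the gadget. Apply Lemma 3 to $\Gamma+uv$. With probability at least $\alpha/2$, the head of $z$ lies in $D_z$ and at distance at least $g$ from $z$. This is a success.

So some gadget succeeds, except with probability $e^{-\Omega(n)}$. There are $e^{o(n)}$ sets $Y$, so whp this holds for all of them. Start from $Y=\emptyset$ and enlarge the 2-matching $O(n/g)$ times. We conclude that whp the family

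$$\mathcal F=\{\text{2-factors of } H \text{ with no cycle shorter than } g\}$$

is not empty.

## III.5 The number of cycles

**Lemma 4.** Whp some member of $\mathcal F$ has at most $n^{0.95}$ cycles.

*Proof.* Choose $F$ uniformly from $\mathcal F$, when this family is not empty. Divide $[0,L)$ into $\lceil n^{0.1}\rceil$ equal *cells*, and let $k=\lceil n^{0.8}\rceil$. Call a set of $k$ disjoint oriented edges $a_ib_i$ *admissible* if:

- all their ends are light, and $a_i$ chooses $a_ib_i$;
- their costs lie in one cell, and no other pair meeting their ends has its cost in that cell;
- every pair $a_ib_j$ with $i\ne j$ costs at least $L$.

The set is *separated* if its edges lie on $k$ different cycles of $F$.

Fix the vertices $a_i,b_i$. For a permutation $\pi$, exchange the costs of $a_ib_i$ and $a_ib_{\pi(i)}$, for every $i$. This map preserves measure. It is a bijection from the event that $\{a_ib_i\}$ is admissible to the event that $\{a_ib_{\pi(i)}\}$ is admissible. The light vertices, all other choices and the batches are unchanged. So $H$ changes only by the new pairing of these $k$ edges.

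Let $\mathcal P$ be the family of spanning subgraphs of $H-\{a_1b_1,\dots,a_kb_k\}$ of the following kind. Every component has at least $g$ vertices. There are $k$ path components, each joining some $a_i$ to some $b_j$, and the other components are cycles.

For every $\pi$, adding the edges $a_ib_{\pi(i)}$ turns each member of $\mathcal P$ into a member of the corresponding family $\mathcal F_\pi$. Hence $|\mathcal F_\pi|\ge|\mathcal P|$. Each member of $\mathcal P$ gives a separated set for exactly one $\pi$, and every 2-factor separating the set arises in this way.

The $k!$ conditional probabilities of separation therefore have sum at most 1. There are only $3n$ choices in the graph, so

$$E(\text{number of separated admissible sets})\le\binom{3n}k\frac1{k!}\le\Big(\frac{3e^2n}{k^2}\Big)^k\to0 .$$

Suppose now that $F$ has more than $n^{0.95}$ cycles. By (P4), each has an edge with two light ends; take one from each. The expected number of vertices with two costs in one cell is $O(n^{0.9})$. So whp $\Omega(n^{0.85})$ of these edges avoid such vertices and share a cell. Whp every vertex has at most $\ln^2n$ costs below $L$. A greedy selection now gives a separated admissible set, which whp does not exist. Q.E.D.

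## III.6 Making every cycle long

Condition on a tame $H$, and fix $F\in\mathcal F$ with $r\le n^{0.95}$ cycles. We shall *plant* a random set of possible portal edges for the second batch, and then use the spread theorem to pass to the true heads. Distances in this section are measured in $H$.

We choose a large integer $b$ depending on $\varepsilon$, and then a small $\delta>0$. A path or cycle is *long* if it has more than $\delta n$ vertices. A cycle is *tiny* if it has fewer than $\ln^3n$. Put

$$s=\lceil(\ln n)^{2/3}\rceil,\qquad m=\lceil\log_2n\rceil,\qquad Q=2^{b-1}g .$$

### III.6.1 Moves

A *configuration* is a spanning union of disjoint cycles and one path. A *move* at an end $v$ of the path adds a new edge $vw$, where $w$ is not the other end. It then deletes an old edge $wv'$, so that $v'$ becomes the end.

If $w$ is on a cycle, either deletion absorbs that cycle into the path. If $w$ is on the path, one deletion is a Pósa rotation and the other cuts off a cycle. A move is *safe* if it cuts off no cycle.

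An *$H$-move* adds an edge of $H$ other than the one last deleted at that end. Such an edge exists because degrees are at least 3. Unspecified choices are made by a fixed rule. A sequence of $H$-moves that avoids planted edges traces a non-backtracking walk in $H$.

### III.6.2 Opening a cycle

**Lemma 5.** Each tiny cycle $C$ of $F$ has at least $4|C|/5$ *free* vertices, with the following properties. The non-backtracking walks of at most $2s$ edges that start at a free vertex $p$ along an edge outside $C$ form a tree $R(p)$, which meets $C$ only at $p$. These trees are disjoint, over all free vertices of all tiny cycles. Every path from $p$ in $R(p)$ has at most $s/2$ heavy vertices after $p$.

*Proof.* Consider any nonempty family $\mathcal C$ of tiny cycles, with total length $u\le n^{0.96}$. Call $p\in C\in\mathcal C$ *blocked* if some non-backtracking walk of at most $4s$ edges, starting at $p$ along an edge outside $C$, reaches a cycle of $\mathcal C$ or repeats a vertex.

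Suppose that each $C$ has at least $|C|/(100s)$ blocked vertices. Choose $\lceil|C|/(100s)\rceil$ of them on each cycle, and stop each walk at its first such event. The cycles and walks form a graph with at most $2u$ vertices, minimum degree at least 2, and at least $u/(100s)$ vertices of degree at least 3. Its excess is at least $u/(200s)$. But (P1) bounds it by $O(u/\ln n)$.

Hence some $C$ has fewer than $|C|/(100s)$ blocked vertices. Discard the vertices within $4s$ of them along $C$. At most $|C|/10$ are lost. The remaining vertices have disjoint trees $R(p)$, and are more than $4s$ from every other cycle of $\mathcal C$. Their trees therefore miss everything within $2s$ of those cycles. Start with all tiny cycles, remove such a $C$, and repeat.

Finally, discard the vertices whose trees contain a path with too many heavy vertices. If there were more than $|C|/10$ of them on $C$, then $C$ together with these paths would violate (P4). Q.E.D.

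Orient each cycle of $F$. An edge $xy$ of a tiny cycle is *eligible* if both ends are free. After deleting it, the *options* at either end are the light vertices that occur as ends during $s$ safe $H$-moves there. There are at least $s/2$ of them.

An edge of any other cycle is eligible if both ends are light, and each end is then its own only option. In both cases at least half the edges of the cycle are eligible, by Lemma 5 or (P4).

### III.6.3 Jumps

A *jump* draws an option $v$ uniformly and makes the moves leading to it. Let $F'$ be the configuration reached. The jump then draws an *available* hub $u$ of the second batch uniformly, plants the pair $(u,v)$, and makes a safe move along this edge. The new end is a leaf of $u$.

The *ball of $u$* is $B(u,3g)$. The hub is available if the following conditions hold.

1. Its ball induces a tree. The ball misses all balls of earlier jumps, all planted edges, both ends of the path, and everything within $2s$ of a tiny cycle of $F$.
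2. $B(u,2b+1)$ misses the first and last $\delta n$ vertices of the path.
3. No path in $B(u,2b+1)$ that uses an edge outside $F'$ has its ends joined by a subpath of $F'$ with at most $\delta n$ vertices.

There will be $O(rm)$ jumps in all, and $F'$ will have $o(n)$ components. We show that **at least $\varepsilon n/2$ hubs are always available** if $\delta$ is small. Condition 1 excludes $o(n)$ hubs, by (P2) and (P3). Condition 2 excludes at most $\varepsilon n/5$, by (P2).

For condition 3, cover $F'$ by $o(n)$ *windows*, each a whole component or a subpath, with at most $5\delta n$ vertices. Arrange that each vertex is in at most two windows, and that each subpath with at most $\delta n$ vertices lies in a window.

Put $\ell=4b+2$. An *ear* of a window $W$ is a path of at most $\ell$ edges of $H$, with both ends in $W$, using no edge of $W$. If condition 3 fails, $B(u,2b+1)$ contains an ear.

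Suppose that $W$ has $k_W$ planted edges and $j$ edge-disjoint ears. The $H$-edges of $W$ and these ears form a graph with at most $|W|+\ell j$ vertices and excess at least $j-1-k_W$. Given $0<\zeta\le1/(2\ell)$, take $\delta$ so small that (P1) yields

$$j-1-k_W\le\zeta(|W|+\ell j)\qquad\text{whenever } j\le6|W|.$$

A maximal edge-disjoint family thus has at most $2\zeta|W|+2+2k_W$ ears. Over all windows this makes at most $4\zeta n+o(n)$ ears. Every hub failing condition 3 is within $2b+1$ of one of them. By (P2) there are at most $\varepsilon n/5$ such hubs if $\zeta$ is small. This proves the assertion.

After a jump, the new options are defined as follows. Make $b$ $H$-moves, allowing both deletions each time. Continue each of the $2^b$ sequences by $g$ safe $H$-moves. These continuations are disjoint paths in the ball of $u$. Their light ends are the options. By (P4) there are at least $Q$ of them.

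*Whenever one of these moves cuts off a cycle, that cycle and the remaining path are both long.* Let the move add $v_0w$ and delete $wv_1$. Follow the cycle from $w$, or the remaining path from $v_1$, along edges of $F'$ as far as possible. We stop at an end of the path of $F'$, or at an earlier vertex of the walk from $u$. In the first case, condition 2 shows that we passed more than $\delta n$ vertices. In the second case condition 3 does so, because the walk from that vertex uses $v_0w\notin F'$.

In particular, a long path stays long.

### III.6.4 The procedure

```
PROCEDURE LENGTHEN(F)
BEGIN
  FOR each cycle C of F that is not long, tiny cycles first, DO
    IF C is still a cycle of the current 2-factor THEN BEGIN
      Draw an eligible edge xy of C uniformly, and delete it.
      At the end x: jump once, and then jump m more times.
                    Let z be the leaf reached.
      At the end y: jump once.
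                    WHILE the path is not long DO jump.
                    Jump m more times.
      Draw an option v at this end, move to it, and plant (z,v).
    END
END.
```

Figure 1. Planting edges to remove the cycles that are not long.

Call the treatment of one cycle an *operation*. Its last pair $(z,v)$, the *closing pair*, turns the path into a long cycle. Every cycle created is long. Each pass through the WHILE loop either absorbs a cycle that is not long, or ends the loop. So there are $O(rm)$ jumps.

The moves of III.6.2 are legitimate when they are needed. By Lemma 5, condition 1 and the order of the operations, the tree $R(p)$ in use contains neither a planted edge nor the other end of the path.

Let $R$ be the set of planted pairs. It has at most one pair per portal, and each pair is a possible portal edge. The graph $H\cup R$ has a 2-factor all of whose cycles are long.

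### III.6.5 The spread of the planted pairs

**Lemma 6.** $R$ is $q$-spread, where $q=10p_0/Q$ and $p_0=2/(\varepsilon n)$.

*Proof.* Fix $S$ with $P(S\subseteq R)>0$. Let $J$ be its pairs at hubs and $Z$ its closing pairs. The hubs of $J$ have disjoint balls.

The first jump at either end in an operation is *initial*. For each pair of $J$, guess whether it is initial and, if so, at which end and whether its cycle is tiny. There are $5^{|J|}$ guesses. Given the guess, the head of an initial pair determines the cycle and the deleted edge $xy$.

Any other pair has a *parent*, the jump whose options supplied its head. If its head lies in the ball of a hub of $J$, that jump must be the parent. Otherwise its parent is outside $J$, and we call the pair an *orphan*. Thus $S$ and the guess determine a partition of $S$ into chains of consecutive pairs. Each chain starts at an initial pair or an orphan.

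The event $S\subseteq R$ imposes the following requirements on distinct draws. Each bound holds conditionally on all earlier draws.

- Each pair of $J$ needs a given hub, with probability at most $p_0$.
- Each pair that is not initial needs a given option, with probability at most $1/Q$.
- An operation with $j\in\{1,2\}$ initial pairs in $S$ needs a given edge and given options. The probability is at most $(2/g)(2/s)^j$ for a tiny cycle and $2/\ln^3n$ otherwise. Both are below $Q^{-j}$ for large $n$.
- The parent of an orphan must draw a hub within $3g$ of a given head, with probability at most $p_1:=p_0n^{0.02}$.

These bounds multiply once each draw concerned can be recognized before it is made. This is automatic except at the parents of orphans. We may guess the position of such a parent among the $O(rm)$ jumps. Together with its probability, this contributes $O(rm)p_1\le1$.

We still need a factor $1/n$ for each closing pair $(z,v)$. Associate two chains with it: its own, and the chain ending at the hub of $z$. The second is empty if that hub does not occur in $J$. Distinct closing pairs have distinct chains.

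Suppose that both chains have fewer than $m$ pairs of $J$. Then they lie within the last $m$ jumps at their respective ends, and each nonempty one starts at an orphan. Instead of guessing positions, guess only the operation. This identifies both parents. If the second chain is empty, use in place of its parent the last jump at $x$, which must draw the hub of $z$. The contribution is at most

$$rp_1^2=O(n^{-1.01})\le1/n .$$

At most $|J|/m$ closing pairs remain. For each of them use $1\le2^m/n$. Altogether,

$$P(S\subseteq R)\le5^{|J|}\,2^{|J|}\,p_0^{|J|}\,Q^{-|S|}\,n^{-|Z|}\le(10p_0/Q)^{|S|}.$$

Q.E.D.

Let $\Omega$ be the set of possible portal edges of the second batch, so that $|\Omega|\le n^2$. Since $q=40/(\varepsilon n2^bg)$, we can fix $b$ so that $C_1q\ln|\Omega|\le1/n$. By the spread theorem, keeping each pair with probability $1/n$ gives a possible value of $R$ whp.

Now replace these independent pairs by the true head, one portal at a time, as in McDiarmid [14]. Condition on the other portals. A value of $R$ uses at most one pair at this portal. So either success is already certain, or it requires one of a set of $j\ge0$ heads. The true head succeeds with probability at least $j/n\ge1-(1-1/n)^j$. The replacement therefore never lowers the probability of success.

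Hence whp $H$, with the portal edges of the second batch, has a 2-factor whose cycles are all long. It has fewer than $1/\delta$ cycles.

## III.7 Probability of a Hamilton cycle

Divide the third batch into $\lceil1/\delta\rceil$ nearly equal parts. While two or more cycles remain, use a fresh part as follows. Distances and moves now refer to the tame graph revealed so far.

Choose and orient a cycle $C$ that contains at most half the hubs of this part. Consider a hub $u$ outside $C$. By (P2)–(P4), with probability at least $\delta/2$ its head is a vertex $x\in C$ whose successor $y$ has this property: $B(y,3g)$ induces a tree and misses $B(u,2)$.

In that case add $ux$, delete $xy$, and delete an old edge $uz$. Two cycles become one path from $y$ to the leaf $z$. By (P4), $g$ safe moves at $y$ give at least $g/2$ light ends. The head of $z$ is one of them with probability at least $g/(2n)$, and then the path closes into a cycle.

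The $\Omega(n)$ gadgets give independent trials, each with success probability at least $\delta g/(4n)$. So one succeeds whp. The number of cycles falls, and all cycles remain long. After boundedly many rounds there is only one.

Finally consider $G_2$. In its limiting tree, the root has three neighbours of degree 2 with positive probability. So whp $G_2$ has such a vertex. A Hamilton cycle would need all three of these edges at it, which is impossible. Since $G_d\subseteq G_{d+1}$, we have the following theorem.

**Theorem 1.** Let the edges of $K_n$ have independent costs with a common continuous distribution. For every fixed $d\ge1$,

$$\lim_{n\to\infty}P(G_d\text{ has a Hamilton cycle})=\begin{cases}0,&d\le2,\\1,&d\ge3.\end{cases}$$

# CHAPTER IV. Applications and related problems

Taking alternate edges of the tour shows that $G_3$ has a perfect matching whp when $n$ is even.

Theorem 1 also gives an on-line rule. Examine the edges of $K_n$ in random order, and keep an edge if one of its ends has appeared in fewer than three earlier edges. The kept graph is $G_3$. Whp it has $(63/32+o(1))n$ edges and a Hamilton cycle. By comparison, the whole random graph process needs about $\frac12n\ln n$ edges to become Hamiltonian [11].

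We have not treated asymmetric costs or the geometric case of Problem 48. Nor have we shown how to find the tour in polynomial time, since III.5 and III.6 are existence arguments.

# CHAPTER V. Conclusion

For independent and identically distributed continuous costs on $K_n$, the dependence between the two ends of an edge removes about a third of the edges. It does not raise the number of choices needed for a tour (Table 1).

Table 1. Choices per vertex that give a Hamilton cycle whp.

| Selection rule | Choices | Limiting average degree | Source |
|---|---|---|---|
| Independent choices | 3 | 6 | [5] |
| Cheapest edges | a large constant | a large constant | [10] |
| Cheapest edges | 3, and no fewer | 63/16 | Theorem 1 |

# APPENDIX A. Proofs of Lemmas

## Proof of Lemma 1

Whp every vertex has between 3 and $\ln^2n$ costs below $2\ln n$. So we need only consider edge sets $E$ of maximum degree at most $\ln^2n$. We first show that for any vertex set $W$,

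$$P(E\subseteq G,\ \text{all of } W \text{ heavy})\le(24/n)^{|E|}\eta^{|W|},\tag{A1}$$

where $\eta=\eta(L)\to0$ as $L\to\infty$.

We use Lai's device of giving each edge to one end. Give each edge of $E$ to an end that chooses it, in one of at most $2^{|E|}$ ways. Distribute the other edges by a fixed, nearly regular tournament. Each vertex then owns at least $n/4$ edges, and different vertices own independent costs.

If a vertex chooses $j$ prescribed edges that it owns, they are among its three cheapest owned edges. This has probability at most $(12/n)^j$. If it is heavy, its third smallest owned cost is at least $L$. This has probability at most $\eta$, and is independent of the order of those costs. This proves (A1).

The rest consists of first moment estimates. The expected number of subgraphs with $u$ vertices and $u+j$ edges is at most $(12e^2)^u(12eu/n)^j$. Summing over $u\le n/C_0$, with $j$ the least integer above $C_0u/\ln(n/u)$, gives (P1). For small $c_0$, (P1) implies the second part of (P3). The expected number of cycles of length $j$ is at most $24^j$, which gives the first part.

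The expected number of $u$-sets meeting at least $j$ edges is at most $(en/u)^u(24eu/j)^j$. This gives the first part of (P2).

The expected number of trees with $u$ vertices is at most $n(24e)^u$. Requiring $j$ further incident edges multiplies this bound by $(24eu/j)^j$. So whp every connected $u$-set meets $O(u+\ln n)$ edges. Balls of radius $\rho$ then have at most $e^{O(\rho)}\ln n$ vertices, which gives the rest of (P2) for small $c_0$.

Requiring instead that a tenth of the tree be heavy multiplies the bound by $2^u\eta^{u/10}$. Summing over $u\ge g$ gives (P4) for large $L$. Q.E.D.

## Proof of Lemma 2

**Notation.** Let $\Lambda$ be either label. For a child joined at cost $x$, let $f_\Lambda(x)$ be the probability that its message has label $\Lambda$. Let $f^*_\Lambda(x)$ be the probability that, in addition, the child chooses the edge. If $\psi^j_\Lambda(\tau)$ is the conditional probability that $X^j$ has the label, then $\psi^3_\Lambda\le\psi^2_\Lambda$ and

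$$f^*_\Lambda(x)=E[\psi^2_\Lambda(\tau);\tau>x],\qquad f_\Lambda(x)=f^*_\Lambda(x)+E[\psi^3_\Lambda(\tau);\tau<x].$$

Both functions are nonincreasing. Put $A_\Lambda(x)=\int_x^\infty f^*_\Lambda$.

Given $\tau$, the number of kept children with label $\Lambda$ is a sum of independent terms:

- two Bernoulli variables of mean $\tau^{-1}\int_0^\tau f_\Lambda$;
- one of mean $f_\Lambda(\tau)$ if three child edges are chosen, or $f_\Lambda^*(\tau)$ if two are chosen;
- a Poisson variable of mean $A_\Lambda(\tau)$.

All these means are nonincreasing in $\tau$. By (2), each $\psi^j_\Lambda$ is therefore nondecreasing.

Let $N^*$ count the children of the root that have label $I$ and choose the root. It is Poisson with mean $\mu=A_I(0)=E[\tau\psi^2_I(\tau)]$. If $\mu=0$, no message has label $I$. Then by (2) all messages have label $K$, and so are finite. We assume $\mu>0$ and derive a contradiction.

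We have $A_I(x)=E[(\tau-x)^+\psi^2_I(\tau)]$. Both $\psi^2_I(\tau)$ and $(\tau-x)^+/\tau$ are nondecreasing in $\tau$. Chebyshev's inequality for monotone functions gives

$$f_I(0)\le\mu/3,\qquad(\mu/3)\lambda\le A_I\le A_K\le\lambda.\tag{A2}$$

Put $\pi_j=P(N^*\ge j)$ and

$$\beta=P(N_I\ge2)=1-f_K(\infty),\qquad\beta_0=1-f_K(0).$$

Thus $\beta_0$ is the probability of at least two kept children with label $I$ when only two child edges are chosen. Hence $\pi_2\le\beta_0\le\beta$.

**Bounds on $\beta$ and $\beta_0$.** Since $N^*\le N_I\le N_K$, (3) gives $2\pi_3\le e^{-\mu}+1-\beta$. That is,

$$\beta\le B(\mu):=1+e^{-\mu}-2\pi_3.\tag{A3}$$

Next, $E\psi_I^3\le E\psi_K^3=1-\beta$. By monotonicity,

$$f_I(x)-f^*_I(x)\le(1-\beta)(1-h(x)).\tag{A4}$$

Consider an independent sum of a $\mathrm{Bin}(j,p)$ variable and a Poisson variable of mean $a$. It is odd with probability $\frac12(1-(1-2p)^je^{-2a})$. So it equals 1 with probability at most $1/2$ for $j=0,2$, and at most $\max(1/2,p)$ for $j=1$.

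The difference $\beta-\beta_0$ is the probability that the third child has label $I$ and does not choose the root, while exactly one other kept child has label $I$. Since $Eh(\tau)=1/2$, (A4) gives

$$\beta-\beta_0\le(1-\beta)/4.\tag{A5}$$

Suppose that $N^*\le1$ and $N_I\ge2$. Starting from $N^*$, count the remaining kept children with label $I$ in order of cost. One of them raises the count from 1 to 2. A child at cost $x$ that does not choose the root is kept with probability $h(x)$. Given that it has $j\le2$ cheaper siblings, the count before it is a sum of the kind just considered, with $p\le\mu/3$. Integrating (A4) and using $\int h(1-h)=15/16$, we obtain

$$\beta\le\pi_2+\tfrac{15}{16}\max\big(\tfrac12,\tfrac\mu3\big)(1-\beta).\tag{A6}$$

Define

$$\nu=E(N^*\mid N^*\ge3)=\frac{\mu\pi_2}{\pi_3},\qquad\gamma=\frac{3(4-\nu)}{6-\nu}.$$

The functions $\pi_2$ and $\nu$ increase with $\mu$, and $B$ decreases. On $(0,1.9]$, $\gamma$ decreases too.

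Table 2. Values rounded to four places.

| $\mu$ | $\pi_2$ | $\pi_3$ | $\gamma$ | $B$ |
|---|---|---|---|---|
| 1.50 | 0.4422 | 0.1912 | 0.6287 | 0.8408 |
| 1.75 | 0.5221 | 0.2560 | 0.5321 | 0.6617 |
| 1.82 | 0.5431 | 0.2747 | 0.5024 | 0.6125 |
| 1.90 | 0.5663 | 0.2963 | 0.4670 | 0.5570 |

Since $\pi_2\le B(\mu)$, the last row shows that $\mu<1.9$. In particular $3\le\nu<4$.

**Counting edges from both ends.** Consider the edges $uv$ such that $u$ chooses the edge, $u\to v$ has label $I$, and $v\to u$ lacks label $K$.

With $v$ as the root, (2) shows that their number is $N^*\mathbf 1(N_I\ge3)$. With $u$ as the root, their number $Y$ is 0 unless $N_K\le1$. In that case it is the number of the three chosen edges whose incoming message lacks $K$. Symmetry and (3) give

$$EY=E[N^*;N_I\ge3]\le\nu P(N_I\ge3)\le\tfrac\nu2E(2-N_K)^+.\tag{A7}$$

The first inequality holds because $\{N^*\ge3\}\subseteq\{N_I\ge3\}$, and $N^*\le2$ on the difference.

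Condition on the three smallest costs $x_1,x_2,x_3=\tau$ at the root. Put

$$b_i=1-f_K(x_i)\in[\beta_0,\beta],\qquad W=b_1b_2b_3,\qquad A=A_K(\tau).$$

There are three ways to have $N_K\le1$: no label $K$, one on a chosen edge, or one on another kept edge. The conditional mean of $Y-\frac\nu2(2-N_K)^+$ is accordingly

$$We^{-A}\Big[(3-\nu)+\big(2-\tfrac\nu2\big)\sum_i\big(b_i^{-1}-1\big)+\big(3-\tfrac\nu2\big)A\Big].$$

This is at least $(3-\nu/2)We^{-A}(A-1+\gamma/\beta)$. So (A7) implies

$$E\big[We^{-A}(A-1+\gamma/\beta)\big]\le0.\tag{A8}$$

**Case 1: $0<\mu\le1.5$.** By (A6) and Table 2,

$$\beta\le(32\pi_2+15)/47<0.621<\gamma .$$

Since $W$ and $A$ are positive, this contradicts (A8).

**Case 2: $1.5<\mu<1.9$.** First we check that $\gamma/\beta\ge3/4$.

- For $\mu\le1.75$, (A6) gives $\beta\le(8\pi_2+5)/13<0.706$, while $\gamma>0.532$.
- For $1.75\le\mu\le1.82$, (A3) gives $\beta<0.662$, while $\gamma>0.502$.
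- For $1.82\le\mu<1.9$, (A3) gives $\beta<0.613$, while $\gamma>0.466$.

If $\beta\ge5/9$, then $\beta_0/\beta\ge0.8$ by (A5). Otherwise $\beta_0/\beta\ge\frac95\pi_2>0.795$. In both cases $\beta^3/2\le W\le\beta^3$.

Put $\varphi(a)=(a-\frac14)e^{-a}$. Then (A8) implies

$$E\varphi(A)^+\le2E\varphi(A)^-.\tag{A9}$$

By (A2), $\lambda(\tau)/2\le A\le\lambda(\tau)$. Since $\lambda(3.45)>1/2$,

$$2E\varphi(A)^-\le E\big(\tfrac12-\lambda(\tau)\big)^+=\int_{\{\lambda<1/2\}}h^2\le\int_{3.45}^\infty h^2<0.088 .$$

The last value follows from

$$\int_x^\infty h^2=e^{-2x}\,\frac{2x^4+12x^3+34x^2+50x+33}{16}.$$

The function $\varphi$ is unimodal. So for $\tau\in[x,y]$, the value $\varphi(A)$ is at least the smaller of $\varphi(\lambda(y)/2)$ and $\varphi(\lambda(x))$. The interval has probability $h(x)-h(y)$. Table 3 lists these numbers.

Table 3. Values rounded down.

| Range of $\tau$ | Probability | Lower bound on $\varphi(A)$ |
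|---|---|---|
| $[0,1]$ | 0.080 | 0.136 |
| $[1,1.6]$ | 0.136 | 0.234 |
| $[1.6,2]$ | 0.106 | 0.195 |
| $[2,2.3]$ | 0.080 | 0.157 |
| $[2.3,2.6]$ | 0.077 | 0.117 |
| $[2.6,3]$ | 0.095 | 0.061 |

Summing the products gives $E\varphi(A)^+>0.090$, which contradicts (A9). Q.E.D.
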